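# Recovering balanced joint sparse representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much convex programming can gain, in the worst case, by coupling $d$ modalities that have different dictionaries, a common support, and coefficients of comparable magnitude. This is the model under which Tošić and Drewes analyzed Joint Basis Pursuit (JBP). When $k$ of $N$ atoms are active, separate Basis Pursuit takes on the order of $k\log(N/k)$ measurements per modality. We show that, for any fixed bound on the magnitude ratios and $k\ge\log d$, a cone program stably recovers all signals from order $k+k\log(N/k)/\log d$ measurements per modality. If the magnitudes may differ at all, no convex penalty invariant under sign changes and atom permutations achieves a smaller order, whatever the dictionaries. For Gaussian dictionaries we also find the leading constant, and show that Group Lasso needs asymptotically twice the optimum. JBP itself is discontinuous. It needs only order $k+k\log(N/k)/d$ measurements when the magnitudes are exactly equal, and at least order $k\log(N/k)$ otherwise.

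## I. Introduction

Hybrid sensors observe one scene through several modalities, such as intensity, depth and spectral bands. A feature of the scene looks different in each modality, but it is usually present in all of them. One therefore hopes that modalities which are too poorly sampled to be decoded separately can be decoded together.

Tošić and Drewes [1] modeled this situation with one dictionary per modality and a common support, and proposed JBP to find the coefficients. Their error bound involves a parameter $\gamma\in[0,1]$, which limits how much the magnitudes of one feature differ between modalities. However, their restricted isometry hypothesis already makes each modality recoverable on its own by Basis Pursuit (BP). This leaves a basic question about the model. *If $\gamma<1$, can a convex program recover every signal when no single modality suffices, and how many measurements can it save?*

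This paper answers the question. Put $L=\log(eN/k)$. For $d\ge2$ and $k\ge\log d$, the number of measurements required per modality has the following order.

| | $\gamma=0$ (equal magnitudes) | fixed $0<\gamma<1$ | $\gamma=1$ (no restriction) |
|---|---|---|---|
| JBP | $k+kL/d$ | at least $kL$ | at least $kL$ |
| Best symmetric convex penalty | $k+kL/d$ | $k+kL/\log d$ | $kL$ |

The second row is attained by a relaxation of JBP that we call Balanced Basis Pursuit (BBP). The lower bounds hold for arbitrary dictionaries, and for penalties that need not be norms, need not separate over atoms, and need not treat the modalities alike.

Section II explains why a common support alone does not help. Section III defines the model, Section IV presents BBP and its guarantees, and Section V gives the matching limits. Section VI discusses prior art, and Section VII solves an example exactly. The longer proofs are in the Appendix.

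## II. Why isn't a common support enough?

Consider intensity $y^I=\Phi^Ia$ and depth $y^D=\Phi^Db$. If we only require $a$ and $b$ to be supported in a common small set, then $b=0$ is allowed, and depth says nothing about $a$. If the dictionaries coincide, then $b=a$ is allowed, and depth repeats intensity. In both cases the worst signal is as hard as a single modality.

The model of [1], with different dictionaries and $\gamma<1$, excludes both examples. Yet JBP, which minimizes $\sum_i\max\{|a_i|,|b_i|\}$, does not profit from this. Suppose that $|a_i|$ slightly exceeds $|b_i|$ on the support, and let $h\in\ker\Phi^I$. For small $t$, the objective at $(a+th,b)$ equals $\|a+th\|_1$. Any direction that defeats BP on the intensity therefore defeats JBP.

A useful penalty must charge more for activating a new atom in one modality than it refunds for shrinking an active coefficient in that modality. We will see that convexity limits the ratio of charge to refund to $1+(1-\gamma)(d-1)$, and that this ratio can be attained.

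## III. Balanced joint sparsity model

A matrix $X\in\mathbb R^{N\times d}$ has columns $x^l$, one per modality, and rows $x_i$, one per atom. A set in a subscript restricts to the atoms in that set. We write $e_i$ for coordinate vectors and $\mathbf 1$ for the all-ones vector. Logarithms are natural, and $c,C$ are positive absolute constants that may change between statements. Throughout, $2\le k\le N/2$ and

$$L=\log(eN/k),\qquad \alpha=1-\gamma,\qquad D=1+\alpha(d-1).$$

Given dictionaries $\Phi^1,\dots,\Phi^d\in\mathbb R^{m\times N}$, we observe

$$y^l=\Phi^lx^l+\eta^l,\qquad \|\eta^l\|_2\le\epsilon,\qquad l=1,\dots,d. \tag{1}$$

The dictionaries are called *Gaussian* if all their entries are independent $\mathcal N(0,1/m)$ variables.

**Definition 1.** A vector $v\in\mathbb R^d$ is *balanced* if $\min_l|v_l|\ge\alpha\max_l|v_l|$. The model $\mathcal X_{k,\gamma}$ consists of the matrices with balanced rows, at most $k$ of which are nonzero.

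For $d=2$, $\gamma$ is the parameter of [1]. The signs are arbitrary, and different atoms may have arbitrarily different magnitudes.

**Definition 2.** A *penalty* is a convex function $R:\mathbb R^{N\times d}\to\mathbb R$ that is invariant under permutations of rows and under sign changes of individual entries. It defines the program

$$(\mathrm P_R):\qquad \min_Z R(Z)\quad\text{subject to}\quad \|y^l-\Phi^lz^l\|_2\le\epsilon,\quad l=1,\dots,d.$$

The penalty *succeeds* if, for $\epsilon=0$, every $X\in\mathcal X_{k,\gamma}$ is the unique solution for its own data.

A penalty may depend on $k$, $\gamma$ and the dictionaries, but not on the data. Convexity and sign invariance make it *monotone*: increasing the absolute values of entries cannot decrease it.

JBP corresponds to $\sum_i\max_l w_l|z_{il}|$, with fixed weights $w_l>0$. These are the reciprocals of the magnitude bounds in [1]. Those bounds may be scaled up freely, so we omit the box constraints that they impose. Constrained Group Lasso, denoted $\mathrm{GL}_p$, corresponds to $\sum_i\|z_i\|_p$ with $1<p<\infty$. For it we put

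$$q=\frac p{p-1},\qquad \Delta_p=\big(1+\alpha^p(d-1)\big)^{1/q}.$$

We measure the quality of one dictionary by its null space constant

$$\rho_k(\Phi)=\sup\left\{\frac{\|h_{\mathcal S}\|_1}{\|h_{\mathcal S^c}\|_1}:\ 0\ne h\in\ker\Phi,\ |\mathcal S|=k\right\}\in[0,\infty].$$

BP recovers all $k$-sparse vectors if and only if $\rho_k(\Phi)<1$, and this can be achieved with $m\le CkL$ [2].

## IV. Balanced Basis Pursuit

JBP gives each atom one activity variable, shared by all modalities. We give it one variable per modality and require these variables to be balanced:

$$
\begin{aligned}
(\mathrm{BBP}):\qquad &\min_{Z,t,a}\ \sum_{i,l}t_{il}\\
\text{subject to}\qquad&\|y^l-\Phi^lz^l\|_2\le\epsilon,\qquad |z_{il}|\le t_{il},\qquad \alpha a_i\le t_{il}\le a_i .
\end{aligned}
$$

This is a second order cone program, and a linear program when $\epsilon=0$.

**Lemma 1.** *BBP is equivalent to $(\mathrm P_R)$ with $R(Z)=\sum_i\nu_\gamma(z_i)$, where*

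$$\nu_\gamma(z)=\sum_{l=1}^d\max\{|z_l|,\ \alpha\|z\|_\infty\}.$$

*Proof.* The constraints force $a_i\ge\|z_i\|_\infty$ and hence $t_{il}\ge\max\{|z_{il}|,\alpha\|z_i\|_\infty\}$. Equality in all of these is feasible. ∎

Thus BBP is JBP with equal weights at $\gamma=0$, and separate BP at $\gamma=1$. To analyze it together with Group Lasso, we isolate three properties of the row norm.

**Definition 3.** A sign invariant norm $\nu$ on $\mathbb R^d$, with dual norm $\nu_*$, is *admissible* with parameters $\Delta,\omega\ge1$ if:

- (A1) $\nu(v+z)\ge\nu(v)-\|z\|_1$ for every balanced $v$ and every $z$;
- (A2) $\nu(z)\ge\Delta\|z\|_\infty$ and $\nu(z)\ge\Delta^{1/4}\|z\|_2$ for every $z$;
- (A3) $\mathbb E\,\nu_*(g)\le\omega$ for a standard Gaussian vector $g$.

Taking $v=-z=\mathbf 1$ in (A1) shows that $\Delta\le\nu(\mathbf 1)\le d$.

**Lemma 2.** *The norm $\nu_\gamma$ is admissible with $\Delta=D$ and $\omega=1+\sqrt{2\log(d/D)}$. The norm $\Delta_p\|\cdot\|_p$ always satisfies (A1). For fixed $p$ and $\gamma<1$, and large $d$, it is admissible with $\Delta=\Delta_p$ and with $\omega$ independent of $d$.*

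*Proof.* We have $\nu_\gamma\ge\|\cdot\|_1$, with equality on balanced vectors, which gives (A1). Also $\nu_\gamma\ge D\|\cdot\|_\infty$, so $\|z\|_2^2\le\|z\|_1\|z\|_\infty\le\nu_\gamma(z)^2/D$. This gives (A2). If $\nu_\gamma(z)\le1$ and $t\ge0$, then

$$\langle g,z\rangle\le t+D^{-1}\sum_l(|g_l|-t)_+ .$$

Since $\mathbb E(|g_l|-t)_+\le e^{-t^2/2}$, the choice $t=\sqrt{2\log(d/D)}$ gives (A3).

At a nonzero balanced $v$, the entries of the gradient of $\|\cdot\|_p$ are bounded in modulus by $(\|v\|_\infty/\|v\|_p)^{p-1}\le1/\Delta_p$. Convexity gives (A1) for $\nu=\Delta_p\|\cdot\|_p$. Since $\Delta_p\ge\alpha^{p-1}d^{1/q}$, we have $\nu\ge\alpha^{p-1}\|\cdot\|_1$. Hence $\|z\|_2^2\le\nu(z)^2/(\alpha^{p-1}\Delta_p)$, and (A2) holds for large $d$. Finally, $\mathbb E\|g\|_q/\Delta_p\le\alpha^{1-p}(\mathbb E|g_1|^q)^{1/q}$. ∎

**Theorem 1.** *Let $\nu$ be admissible, let $R(Z)=\sum_i\nu(z_i)$, and let $k\ge\log d$. Suppose that the dictionaries are Gaussian and*

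$$m\ \ge\ C\omega^2k+C_1\frac{kL}{\log(1+\Delta)}, \tag{2}$$

*where $C,C_1$ are suitable absolute constants. Then, with probability at least $1-3e^{-k}$, for all $X\in\mathcal X_{k,\gamma}$, all $\epsilon\ge0$ and all data (1), every solution $\hat X$ of $(\mathrm P_R)$ satisfies*

$$\frac1d\sum_{l=1}^d\|\hat x^l-x^l\|_2\le5\epsilon . \tag{3}$$

*For each $\tau\in(0,1]$, one may take $C_1=1+\tau$ once $\Delta$ exceeds a threshold $\Delta_0(\tau)$.*

The proof is in Appendix A. Unlike the bound in [1, Theorem 1], the error (3) vanishes with the noise even when $\gamma>0$. It also holds when $m$ is far below $kL$, where no individual dictionary allows BP to recover all $k$-sparse vectors (Lemma 4 below).

When the magnitudes are exactly equal, the factor $\log d$ improves to $d$.

**Theorem 2.** *Let $\gamma=0$. For Gaussian dictionaries with $m\ge C(k+kL/d)$, JBP with equal weights succeeds with probability at least $1-e^{-k}$.*

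The proof is in Appendix B.

## V. Limits of convex coupling

We first make the observation of Section II precise.

**Lemma 3.** *Let $\gamma>0$. If JBP succeeds, then $\rho_k(\Phi^l)<1$ for every modality $l$ of largest weight. If $\mathrm{GL}_p$ succeeds, then $\rho_k(\Phi^l)\le\Delta_p$ for every $l$.*

*Proof.* Take $0\neq h\in\ker\Phi^l$ and $|\mathcal S|=k$. Let $X$ be supported on $\mathcal S$, with magnitudes $1$ in column $l$ and $\alpha$ in the other columns, and with $x_{il}h_i\le0$. For small $t>0$, adding $the_l^{\mathsf T}$ changes the JBP objective by $tw_l(\|h_{\mathcal S^c}\|_1-\|h_{\mathcal S}\|_1)$. This must be positive, and compactness gives $\rho_k<1$. For $\mathrm{GL}_p$, the right derivative at $t=0$ is $\|h_{\mathcal S^c}\|_1-\|h_{\mathcal S}\|_1/\Delta_p$, which must be nonnegative. ∎

So for $\gamma>0$, JBP succeeds only if BP already works in one of the modalities. The next theorem gives the corresponding limit for all penalties.

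**Theorem 3.** *Let $d\ge1$ and $\gamma>0$. If any penalty succeeds, then*

$$\min_l\rho_k(\Phi^l)\le D=1+(1-\gamma)(d-1).$$

The proof is in Appendix C. Section VII shows that $D$ cannot be replaced by a smaller number. To convert the theorem into a count of measurements, we use the known packing argument of [14], [15].

For $y$ in the range of $\Phi$, let $\|y\|_\Phi=\min\{\|z\|_1:\Phi z=y\}$. Suppose that $\rho_k(\Phi)\le\rho$ with $1\le\rho<\infty$. If $x$ is supported on a $k$-set $\mathcal S$ and $\Phi z=\Phi x$, then $\|x\|_1\le\|z_{\mathcal S}\|_1+\rho\|z_{\mathcal S^c}\|_1$. Hence

$$\|x\|_1\le\rho\,\|\Phi x\|_\Phi\qquad\text{for all $k$-sparse }x. \tag{4}$$

**Lemma 4.** *If $\Phi$ has $m$ rows and $\rho_k(\Phi)\le\rho$ with $1\le\rho<\infty$, then $m\ge c\,(k+kL/\log(1+\rho))$.*

*Proof.* By (4), any $k$ columns are independent, so $m\ge k$. Put $s=\lfloor k/2\rfloor$. There are at least $(N/4s)^{s/2}$ sets $\mathcal I\subset\{1,\dots,N\}$ of size $s$ whose pairwise intersections have size less than $s/2$ [14]. The points $\Phi\mathbf 1_{\mathcal I}/s$ lie in the unit ball of $\|\cdot\|_\Phi$, and by (4) they are more than $1/\rho$ apart. Comparing volumes, there are at most $(1+2\rho)^m$ of them. Thus $m\log(1+2\rho)\ge kL/6-k/2$. Together with $m\ge k$, this proves the claim. ∎

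Let $m^*$ be the smallest $m$ for which some penalty succeeds with some dictionaries.

**Theorem 4.**

*(a) If $\gamma=0$, then $c(k+kL/d)\le m^*\le C(k+kL/d)$.*

*(b) If $\gamma>0$ and $k\ge\log d$, then*

$$c\left(k+\frac{kL}{\log(1+D)}\right)\le m^*\le C\left(k\log\frac{ed}{D}+\frac{kL}{\log(1+D)}\right).$$

*(c) If $\gamma>0$, then JBP requires $m\ge ckL$, for all weights and all dictionaries.*

*Proof.* The upper bounds follow from Theorems 1 and 2 and Lemma 2. The lower bounds in (b) and (c) follow from Lemma 4, combined with Theorem 3 and Lemma 3 respectively.

For the lower bound in (a), let $R$ succeed. Then $x\mapsto R(x\mathbf 1^{\mathsf T})$ is a penalty for one modality, and it succeeds with the $md\times N$ matrix obtained by stacking the dictionaries. For one modality the model does not depend on $\gamma$, and $D=1$. Theorem 3 and Lemma 4 therefore give $md\ge ckL$.

If $m<k$, some nonzero $h\in\ker\Phi^1$ is supported on a $k$-set $\mathcal S$. Take $X$ supported on $\mathcal S$, with entries $\pm1$ there and $x_{i1}h_i\le0$. Monotonicity gives $R(X+the_1^{\mathsf T})\le R(X)$ for small $t>0$, contradicting uniqueness. So $m\ge k$. ∎

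For fixed $\gamma\in(0,1)$ we have $d/D\le1/\alpha$, so both sides of (b) have order $k+kL/\log(1+d)$. If $L\ge\log^2(ed)$, the two sides agree up to absolute constants for all $\gamma\in(0,1]$ simultaneously.

For Gaussian dictionaries we can also identify the leading constants.

**Theorem 5.** *Fix $\gamma,\tau\in(0,1)$ and $p\in(1,\infty)$. Let $d\to\infty$ with $k\ge\log d$ and $L/\log d\to\infty$, and put $m_0=kL/\log d$. For Gaussian dictionaries, the following hold with probability tending to one.*

*(a) If $m\ge(1+\tau)m_0$, BBP succeeds. If $m\le(1-\tau)m_0$, no penalty succeeds, even one chosen after seeing the dictionaries.*

*(b) $\mathrm{GL}_p$ succeeds if $m\ge(1+\tau)\frac p{p-1}m_0$, and does not succeed if $m\le(1-\tau)\frac p{p-1}m_0$.*

The proof is in Appendix D. The usual Group Lasso, with $p=2$, thus needs twice the optimal number of measurements. Increasing $p$ brings the constant arbitrarily close to the optimum, which supports the preference for large $p$ expressed in [1]. At $p=\infty$, however, Theorem 4(c) shows that the whole factor $\log d$ is lost.

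## VI. Relation to prior art

To our knowledge, the best earlier guarantee of exact convex recovery for all of $\mathcal X_{k,\gamma}$ required order $kL$ measurements per modality, which separate BP achieves. We group the related work by the kind of guarantee it gives, and then credit the tools we use.

*Worst-case guarantees.* With a common dictionary, van den Berg and Friedlander [3] showed that sums of row norms cannot improve on separate BP uniformly; see also Eldar and Mishali [4]. Heckel and Bölcskei [5] note the absence of a worst-case gain for general different dictionaries. Koep, Behboodi and Mathar [6] study the group restricted isometry property of block diagonal matrices. In their Section III-D they point out that signals concentrated in one channel obstruct any uniform gain unless the model is restricted further. Theorem 4 shows that the ratio condition of [1] is such a restriction, and determines the gain.

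Maly and Palzer [10] obtain uniform *approximate* recovery from $O(k)$ one-bit measurements per channel, for many channels of equal norm. Their accuracy is governed by the oversampling, and equal norms do not remove the obstruction to exact recovery [6].

*Guarantees for random or fixed signals.* Baron et al. [7], Eldar and Rauhut [8], and Heckel and Bölcskei [5] prove gains from joint sparsity when the coefficients are random. In particular, [5] observes that different dictionaries then need only be good on average. Our guarantees hold for coefficients chosen after the dictionaries are known. Negahban and Wainwright [9] showed, for support recovery of a fixed signal, that the benefit of $\ell_1/\ell_\infty$ regularization depends on nearly equal magnitudes. Lemma 3 is a worst-case counterpart of their observation.

*Penalties and proof techniques.* Constraining auxiliary magnitudes to a convex cone is an idea of Micchelli, Morales and Pontil [12], who use a different objective. Optimality among convex regularizers is studied, under other criteria, by Traonmilin, Gribonval and Vaiter [13]. For one signal, the logarithm of a large approximation factor appears in the denominator of measurement bounds in [15], [16]. Here recovery is exact, and the number of modalities takes the place of that factor.

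Lemma 5 below adapts the $\ell_1$ concentration argument of Plan and Vershynin [11], used for block diagonal matrices in [10]. We also use the sorting argument of Candès, Romberg and Tao [17]. The greedy construction in Appendix D is related to successive encoding of sparse regression codes [20].

## VII. An exactly solvable example

The following example shows that the constants in Lemma 3 for Group Lasso and in Theorem 3 are sharp for every $d$, including the two modalities of [1].

Let $\gamma>0$, $N=2kd$ and $\rho\ge1$. Take vectors $\xi^1,\dots,\xi^d$ with disjoint supports, each having $k$ entries equal to $1$ and $k$ entries equal to $1/\rho$. Let $\ker\Phi^l$ be spanned by $\xi^l$. Then $\rho_k(\Phi^l)=\rho$, so BP fails in every modality, and JBP fails by Lemma 3.

A nonzero matrix $H$ with $h^l\in\ker\Phi^l$ has at most one nonzero entry per row. Suppose that $\nu$ satisfies (A1) and $\nu\ge\Delta\|\cdot\|_\infty$. For $X\in\mathcal X_{k,\gamma}$ supported on a $k$-set $\mathcal S$,

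$$\sum_i\nu(x_i+h_i)-\sum_i\nu(x_i)\ \ge\ \sum_l\big(\Delta\|h^l_{\mathcal S^c}\|_1-\|h^l_{\mathcal S}\|_1\big)\ \ge\ (\Delta-\rho)\sum_l\|h^l_{\mathcal S^c}\|_1 .$$

The last sum is positive. Hence $\mathrm{GL}_p$ succeeds for $\rho<\Delta_p$, and by Lemma 3 it fails for $\rho>\Delta_p$. Likewise BBP succeeds for $\rho<D$, and by Theorem 3 every penalty fails for $\rho>D$.

For $d=2$ and $\gamma=0.25$, the values simulated in [1], the thresholds for $\rho$ are $1$ for JBP, $1.25$ for $\mathrm{GL}_2$ and $1.75$ for BBP. These are worst-case statements, so they do not conflict with the average errors reported there.

## VIII. Conclusion

We have shown that different dictionaries, together with a bound on magnitude ratios, give a worst-case gain for joint sparse recovery. The support term $kL$ is divided by $\log d$, BBP attains this gain stably, and no symmetric convex penalty improves its order. JBP divides the same term by $d$ when the magnitudes are equal, but has no such gain otherwise. We have not determined the leading constant for non-Gaussian dictionaries. Our lower bounds do not cover penalties that depend on the data or lack the symmetries of Definition 2.

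## Appendix

We use two standard Gaussian facts.

(G1) A $\sigma$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/(2\sigma^2)}$. The expected maximum of $n$ such functions is at most their largest mean plus $\sigma\sqrt{2\log n}$ [2].

(G2) Let $B$ be $m\times n$ with independent $\mathcal N(0,1/m)$ entries, where $2\le n\le m/2$, and let $r=m-n+1$. Then

$$\mathbb P(\sigma_{\min}(B)\le s)\le\frac{(ms)^r}{r!}\le(2es)^r,\qquad \mathbb P(\sigma_{\max}(B)>2+t)\le e^{-mt^2/2}.$$

The first bound is in the proof of [18, Lemma 4.1], and the second is in [2].

### A. Proof of Theorem 1

The proof has two steps. The modalities jointly detect any error that is spread over many of them. A much weaker property of each dictionary then prevents the error from concentrating in a few modalities. We begin with the first step.

Fix integers $1\le M\le k$ and $1\le b\le d$. Let $\mathcal K$ be the set of matrices $H$ for which some set $\mathcal U$ of $k+M$ atoms satisfies

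$$\sqrt k\sum_l\|h^l_{\mathcal U}\|_2\le1,\qquad \sqrt k\max_l\|h^l_{\mathcal U}\|_2\le\frac1b,\qquad \sum_{j\notin\mathcal U}\nu(h_j)\le1,\qquad \max_{j\notin\mathcal U}\nu(h_j)\le\frac1M .$$

**Lemma 5.** *Suppose that $\nu$ satisfies (A3) and $\|z\|_2^2\le\frac M{kb}\nu(z)^2$ for all $z$. Let the dictionaries be Gaussian, with*

$$m\ge C_0\big(\omega^2k+kL/b+\log(ed/b)\big)$$

*for a suitable absolute constant $C_0$. With probability at least $1-e^{-k}$, for all $V\ge0$ and $H\in V\mathcal K$,*

$$\sqrt k\sum_l\|h^l\|_2\le\frac32\sqrt k\sum_l\|\Phi^lh^l\|_2+\frac V4 . \tag{5}$$

*Proof.* Let $G$ be an $N\times d$ standard Gaussian matrix, and let $\Gamma=\mathbb E\sup_{H\in\mathcal K}\langle G,H\rangle$. Treating the rows inside and outside $\mathcal U$ separately gives

$$\sup_{H\in\mathcal K}\langle G,H\rangle\le\max_{|\mathcal U|=k+M,\ |\mathcal B|=b}\frac{\|G_{\mathcal U\times\mathcal B}\|_F}{\sqrt{kb}}+\max_{|\mathcal T|=M}\frac1M\sum_{j\in\mathcal T}\nu_*(g_j),$$

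where $\mathcal B$ ranges over sets of modalities. The functions inside the two maxima have means at most $\sqrt2$ and $\omega$. All are $(kb)^{-1/2}$-Lipschitz, since $\nu_*\le\sqrt{M/(kb)}\,\|\cdot\|_2$. Each maximum has at most $\exp(2kL+b\log(ed/b))$ terms. By (G1),

$$k\Gamma^2\le C\big(\omega^2k+kL/b+\log(ed/b)\big).$$

Now define

$$F=\sup_{H\in\mathcal K}\sum_l\Big(\|h^l\|_2-\sqrt{\tfrac{\pi}{2m}}\,\|\Phi^lh^l\|_1\Big).$$

For each $H$, the sum consists of $md$ independent centered terms, one per dictionary row. Symmetrization and contraction [21] give $\mathbb EF\le C\Gamma/\sqrt m$. Indeed, after contraction removes the absolute values, the randomly signed sum of the rows of each $\Phi^l$ is a standard Gaussian vector. Thus $\mathbb EF\le1/(8\sqrt k)$ if $C_0$ is large.

On $\mathcal K$ we have $\|H\|_F^2\le2/(kb)\le2/k$. Hence $F$ is $\sqrt{\pi/(mk)}$-Lipschitz in the standard Gaussian entries of the matrices $\sqrt m\,\Phi^l$. By (G1), $F\le1/(4\sqrt k)$ except with probability $e^{-m/(128\pi)}\le e^{-k}$. Since $\|\Phi^lh^l\|_1\le\sqrt m\|\Phi^lh^l\|_2$ and $\sqrt{\pi/2}<3/2$, scaling by $V$ gives (5). ∎

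*Proof of Theorem 1.* Put $H=\hat X-X$, so that $\|\Phi^lh^l\|_2\le2\epsilon$. Let $\mathcal S$ be a $k$-set containing the support of $X$, and define

$$A=\sqrt k\sum_l\|h^l\|_2,\qquad W=\sum_{j\notin\mathcal S}\nu(h_j),\qquad V=A+2d\sqrt k\,\epsilon .$$

Optimality and (A1) give $W\le\sum_{i\in\mathcal S}\|h_i\|_1\le A$.

Sort the rows outside $\mathcal S$ by decreasing $\nu(h_j)$ into blocks $\mathcal T_1,\mathcal T_2,\dots$ of size $M$, the last possibly smaller. Put $\mathcal U=\mathcal S\cup\mathcal T_1$. Each row norm in a block is at most the average over the preceding block. Together with (A2), this gives

$$\max_{j\notin\mathcal U}\nu(h_j)\le\frac WM,\qquad \sum_{r\ge2}\|h^l_{\mathcal T_r}\|_2\le\frac W{\Delta\sqrt M}\quad\text{for every }l. \tag{6}$$

We will choose $M$ and $b$, independently of $H$, so that Lemma 5 applies and

$$\sqrt k\,\|h^l_{\mathcal U}\|_2\le V/b\quad\text{for every }l. \tag{7}$$

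Then $H\in V\mathcal K$, and (5) gives $A\le3d\sqrt k\,\epsilon+V/4$. Hence $A\le\frac{14}3d\sqrt k\,\epsilon$, which proves (3).

*Large $\Delta$.* Fix $\tau\in(0,1]$, assume (2) with $C_1=1+\tau$, and take

$$M=\lceil\tau k/8\rceil,\qquad b=\lceil\Delta^{\tau/4}\rceil,\qquad n=k+M.$$

Recall that $k\ge\log d\ge\log\Delta$. For $\Delta\ge\Delta_0(\tau)$ we therefore have

$$M\le\tau k/4,\qquad \frac M{kb}\ge\Delta^{-1/2},\qquad \frac{C_0}b\le\frac1{\log(1+\Delta)}.$$

Also $b\le d$ and $\log(ed/b)\le2k$. So Lemma 5 applies if $C\ge3C_0$. Taking also $C\ge4$ ensures that $m\ge2n$ and

$$\lambda:=\frac{nL+2k}{m-n}\le2+\frac{1+\tau/4}{1+\tau}\log(1+\Delta)\le2+\Big(1-\frac{3\tau}8\Big)\log(1+\Delta).$$

The dictionaries have at most $d\binom Nn\le e^{k+nL}$ submatrices with $n$ columns. By (G2), except with probability $2e^{-k}$, all their singular values lie between $e^{-\lambda}/(2e)$ and $2+\sqrt{2\lambda}$. The ratio of these bounds is

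$$\kappa=2e^{1+\lambda}(2+\sqrt{2\lambda})=O\big(\Delta^{1-3\tau/8}\sqrt{\log\Delta}\big).$$

Apply these singular value bounds to $\Phi^lh^l_{\mathcal U}=\Phi^lh^l-\sum_{r\ge2}\Phi^lh^l_{\mathcal T_r}$. By (6) and $\Delta\le d$,

$$\sqrt k\,\|h^l_{\mathcal U}\|_2\le\kappa\sqrt k\Big(2\epsilon+\frac W{\Delta\sqrt M}\Big)\le\frac{\kappa\sqrt{8/\tau}}{\Delta}\,V .$$

Since $\kappa b/\Delta\to0$ as $\Delta\to\infty$, this implies (7) after increasing $\Delta_0(\tau)$.

*Bounded $\Delta$.* If $\Delta<\Delta_0(1)$, take $M=k$ and $b=1$. Then (7) is immediate, and Lemma 5 applies if $C_1\ge C_0\log(1+\Delta_0(1))$. Together with the case $\tau=1$ above, this covers all $\Delta$. ∎

### B. Proof of Theorem 2

Apply Lemma 5 with $\nu=d\|\cdot\|_\infty$, $\omega=1$, $M=k$ and $b=d$. Define $H,\mathcal S,\mathcal U,W$ as above, with $\epsilon=0$, and put $\mu=\min_l\|h^l_{\mathcal U}\|_2$.

All entries of $x_i$ have the same modulus. Hence $\|x_i+h_i\|_\infty\ge\|x_i\|_\infty-|h_{il}|$ for *every* $l$, and optimality gives

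$$W\le d\min_l\|h^l_{\mathcal S}\|_1\le d\sqrt k\,\mu=:V.$$

Suppose that $\mu>0$. Multiply column $l$ of $H$ by $\mu/\|h^l_{\mathcal U}\|_2\le1$. The columns stay in their kernels and no row norm increases, so the new matrix lies in $V\mathcal K$. Then (5) gives $V\le V/4$, a contradiction.

Thus $W=0$, and $H$ is supported on $\mathcal S$. Almost surely, any $k$ columns of each dictionary are independent, so $H=0$. ∎

### C. Proof of Theorem 3

Let $R$ succeed, and let $R'(X;Z)$ denote its one-sided directional derivative, which is sublinear in $Z$. Both $R$ and the model are invariant under signed permutations of rows. Hence

$$R'(X;he_l^{\mathsf T})\ge0 \tag{8}$$

whenever $X\in\mathcal X_{k,\gamma}$ and $h$ is a signed permutation of a vector in $\ker\Phi^l$.

Put $\mathcal S=\{1,\dots,k\}$, and let $R_{\mathcal S}$ be the restriction of $R$ to matrices supported on $\mathcal S$. Define

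$$f(v)=R(\mathbf 1_{\mathcal S}v^{\mathsf T}),\qquad v^l=\alpha\mathbf 1+\gamma e_l .$$

*Step 1.* We show that for each $l$ there is a nonnegative subgradient $u^l\in\partial f(v^l)$ such that

$$u^l_l\,\|h_{\mathcal T}\|_1\le\langle u^l,v^l\rangle\,\|h_{\mathcal T^c}\|_1\qquad\text{for all }h\in\ker\Phi^l,\ |\mathcal T|=k. \tag{9}$$

Because $\gamma>0$, the positive $k\times d$ matrices whose rows satisfy the balance inequality strictly form a nonempty open set. Its closure contains $\mathbf 1_{\mathcal S}(v^l)^{\mathsf T}$. Let $X$ be a point of this set, extended by zero rows, at which $R_{\mathcal S}$ is differentiable. The gradient $G$, with rows $g_i$, is nonnegative by monotonicity.

Take $i\in\mathcal S$ and $j\notin\mathcal S$. Moving row $i$ to position $j$ leaves $R$ unchanged, so convexity gives $R'(X;(e_j-e_i)x_i^{\mathsf T})\le0$. Monotonicity and sublinearity now yield

$$x_{il}\,R'(X;e_je_l^{\mathsf T})\le R'(X;e_jx_i^{\mathsf T})\le R'(X;e_ix_i^{\mathsf T})=\langle g_i,x_i\rangle . \tag{10}$$

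Given $h$ and $\mathcal T$, apply a signed permutation so that $\mathcal T=\mathcal S$, with $h\le0$ on $\mathcal S$ and $h\ge0$ elsewhere. Divide (10) by $x_{il}$ and average over $i$. By (8) and sublinearity,

$$\sum_{i\in\mathcal S}g_{il}|h_i|\le\frac{\|h_{\mathcal S^c}\|_1}{k}\sum_{i\in\mathcal S}\frac{\langle g_i,x_i\rangle}{x_{il}} .$$

This holds for every ordering of the entries of $h_{\mathcal S}$. Averaging over the orderings gives

$$\|h_{\mathcal S}\|_1\sum_{i\in\mathcal S}g_{il}\le\|h_{\mathcal S^c}\|_1\sum_{i\in\mathcal S}\frac{\langle g_i,x_i\rangle}{x_{il}} . \tag{11}$$

A finite convex function is differentiable almost everywhere and has locally bounded gradients. We may therefore let $X\to\mathbf 1_{\mathcal S}(v^l)^{\mathsf T}$ through such points, with $G$ converging to a subgradient of $R_{\mathcal S}$ at the limit. Then $u^l=\lim\sum_ig_i$ is nonnegative and belongs to $\partial f(v^l)$. Since $x_{il}\to1$, (11) becomes (9).

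*Step 2.* Monotonicity of the subdifferential gives, for $j\ne l$,

$$0\le\langle u^l-u^j,v^l-v^j\rangle=\gamma\,(u^l_l+u^j_j-u^l_j-u^j_l).$$

Summing over pairs, we obtain

$$\sum_l\sum_{j\ne l}u^l_j\le(d-1)\sum_lu^l_l,\qquad\text{and hence}\qquad\sum_l\langle u^l,v^l\rangle\le D\sum_lu^l_l . \tag{12}$$

Suppose that $\rho_k(\Phi^l)>D$ for all $l$. By (9), $\langle u^l,v^l\rangle\ge Du^l_l$, with strict inequality whenever $u^l_l>0$. The second inequality in (12) forces every $u^l_l$ to vanish. The first then forces every $u^l$ to vanish.

In particular, $v^1$ minimizes $f$, so $f(v^1)=R(0)=\min R$. Monotonicity and symmetry give $R(\pm e_ie_1^{\mathsf T})=R(0)$ for all $i$. By convexity, $R(he_1^{\mathsf T})=R(0)$ whenever $\|h\|_1\le1$. Since $\ker\Phi^1\ne\{0\}$, the signal $X=0$ is not the unique solution for its data. This contradiction proves the theorem. ∎

### D. Proof of Theorem 5

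The success statements follow from Lemma 2 and Theorem 1, applied with $\tau/2$. Indeed, $\omega$ is bounded, $k=o(m_0)$, $\log(1+D)\sim\log d$ and $\log(1+\Delta_p)\sim q^{-1}\log d$.

For the failure statements, put $\rho=d\ge D$ in (a) and $\rho=d^{1/q}\ge\Delta_p$ in (b). We show that a Gaussian matrix $\Phi$ with $m\le(1-\tau)kL/\log\rho$ rows has $\rho_k(\Phi)>\rho$ with probability $1-o(1/d)$. A union bound, Theorem 3 and Lemma 3 then finish the proof.

Deleting rows only increases $\rho_k$, so assume $m=\lfloor(1-\tau)kL/\log\rho\rfloor$. Then $m/k\to\infty$, and eventually $m\le kL$ and $\log(eN/m)\ge L/2$. Rescale $\Phi$ so that its columns $\phi_j$ are standard Gaussian.

We use Gluskin's theorem, as stated in [19, Theorem 1.1]. If $N\ge Cm$, the convex hull of the points $\pm\phi_j$ contains the centered Euclidean ball of radius $c\sqrt{\log(eN/m)}$ with probability at least $1-2e^{-c\sqrt{Nm}}$. Thus, with probability $1-o(1/d)$,

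$$\|y\|_\Phi\le C\|y\|_2/\sqrt L\qquad\text{for all }y. \tag{13}$$

We now construct a $k$-sparse vector that violates (4). Put $s=\exp(-(1-\tau/2)L/m)$. Start with the residual $r=\phi_1/\|\phi_1\|_2$ and inspect the remaining columns in order. Accept $\phi_j$ if $\|\phi_j\|_2\le2\sqrt m$ and its angle $\theta$ with the current residual satisfies $\sin\theta\le s$.

For an accepted column, the equation $\|r-t\phi_j\|_2^2=s^2\|r\|_2^2$ has real roots $t$ with product $(1-s^2)\|r\|_2^2/\|\phi_j\|_2^2$. Replace $r$ by $r-t\phi_j$, using a root of largest modulus. In terms of the residual before the update,

$$|t|\ge\frac{\sqrt{1-s^2}}{2\sqrt m}\,\|r\|_2 . \tag{14}$$

By rotation invariance, the acceptance events are independent and have a common probability $\pi_0$. The variable $\sin^2\theta$ has the $\mathrm{Beta}(\frac{m-1}2,\frac12)$ distribution. So $Y=-(m-1)\log\sin\theta$ has density proportional to

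$$e^{-y}\big(1-e^{-2y/(m-1)}\big)^{-1/2},\qquad y>0.$$

Its ratio to $e^{-y}y^{-1/2}$ is increasing. Hence $Y$ stochastically dominates $g^2/2$, where $g$ is standard normal. The length condition is independent of the angle and has probability at least $3/4$. For large $L$, therefore,

$$\pi_0\ge\tfrac34\,\mathbb P\big(g^2\ge(2-\tau)L\big)\ge e^{-(1-\tau/4)L}.$$

Since $N=ke^{L-1}$, the expected number of acceptances is eventually at least $16k$. By Chernoff's bound, there are at least $k-1$ acceptances except with probability $e^{-2k}\le d^{-2}$.

After $k-1$ acceptances, the residual is $\Phi x$ for a $k$-sparse $x$. For large $d$,

$$\|\Phi x\|_2=s^{k-1}\le\rho^{-1-\tau/4}\le\tfrac12 .$$

Summing (14) and using $1-s\le L/m$ gives

$$\|x\|_1\ge\frac{\sqrt{1-s^2}}{2\sqrt m}\cdot\frac{1-s^{k-1}}{1-s}\ge\frac1{4\sqrt{m(1-s)}}\ge\frac1{4\sqrt L}.$$

By (13), $\|x\|_1/\|\Phi x\|_\Phi\ge\rho^{1+\tau/4}/(4C)>\rho$ for large $d$. This violates (4), so $\rho_k(\Phi)>\rho$. ∎

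## References

[1] I. Tošić and S. Drewes, "Learning joint intensity-depth sparse representations," arXiv:1201.0566.

[2] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[3] E. van den Berg and M. P. Friedlander, "Joint-sparse recovery from multiple measurements," arXiv:0904.2051.

[4] Y. C. Eldar and M. Mishali, "Robust recovery of signals from a structured union of subspaces," arXiv:0807.4581.

[5] R. Heckel and H. Bölcskei, "Joint sparsity with different measurement matrices," arXiv:1210.2272.

[6] N. Koep, A. Behboodi and R. Mathar, "The restricted isometry property of block diagonal matrices for group-sparse signal recovery," arXiv:1901.06214.

[7] D. Baron, M. F. Duarte, M. B. Wakin, S. Sarvotham and R. G. Baraniuk, "Distributed compressive sensing," arXiv:0901.3403.

[8] Y. C. Eldar and H. Rauhut, "Average case analysis of multichannel sparse recovery using convex relaxation," arXiv:0904.0494.

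[9] S. Negahban and M. J. Wainwright, "Simultaneous support recovery in high dimensions: Benefits and perils of block $\ell_1/\ell_\infty$-regularization," *IEEE Trans. Inf. Theory*, 2011.

[10] J. Maly and L. Palzer, "Analysis of hard-thresholding for distributed compressed sensing with one-bit measurements," *Information and Inference*.

[11] Y. Plan and R. Vershynin, "Dimension reduction by random hyperplane tessellations," *Discrete Comput. Geom.*, 2014.

[12] C. A. Micchelli, J. M. Morales and M. Pontil, "Regularizers for structured sparsity," arXiv:1010.0556.

[13] Y. Traonmilin, R. Gribonval and S. Vaiter, "A theory of optimal convex regularization for low-dimensional recovery," arXiv:2112.03540.

[14] S. Foucart, A. Pajor, H. Rauhut and T. Ullrich, "The Gelfand widths of $\ell_p$-balls for $0<p\le1$," *J. Complexity*, 2010.

[15] K. Do Ba, P. Indyk, E. Price and D. P. Woodruff, "Lower bounds for sparse recovery," arXiv:1106.0365.

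[16] E. Price and D. P. Woodruff, "Applications of the Shannon-Hartley theorem to data streams and sparse recovery," *Proc. IEEE ISIT*, 2012.

[17] E. J. Candès, J. Romberg and T. Tao, "Stable signal recovery from incomplete and inaccurate measurements," *Comm. Pure Appl. Math.*, 2006.

[18] Z. Chen and J. J. Dongarra, "Condition numbers of Gaussian random matrices," arXiv:0810.0800.

[19] O. Guédon, F. Krahmer, C. Kümmerle, S. Mendelson and H. Rauhut, "On the geometry of polytopes generated by heavy-tailed random vectors," arXiv:1907.07258.

[20] R. Venkataramanan, T. Sarkar and S. Tatikonda, "Lossy compression via sparse linear regression: Computationally efficient encoding and decoding," *IEEE Trans. Inf. Theory*, 2014.

[21] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.
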